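# When Approximate Differential Privacy Bounds Max-Information: List-Decodable Codes and an Ising Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private (DP) algorithm can serve as a data-dependent PAC-Bayes prior because its output has small max-information with its input. For $(\epsilon,\delta)$-DP, this implication holds on independent records and fails on data drawn from an error-correcting code. We show that codes are the only obstruction. For every distribution on $n$ records from a finite alphabet of size $q$, and for small enough $\delta$, a private algorithm can leak $K$ nats exactly when the distribution contains a list-decodable family of clusters of mass at most $e^{-K}$ each. The equivalence loses constant factors in $\epsilon\le1$ and in the failure probability, a factor $O(\epsilon^{-1}\log(nq))$ in $\log(1/\delta)$, and $O(\log(1/\delta))$ nats. We also prove an $O(n\epsilon^2)$ bound under approximate tensorization of entropy, and an $O(n\epsilon\log(1/\epsilon))$ bound for positive log-supermodular binary distributions. Both are stated here for large $n$, small fixed $\epsilon$, fixed failure probability and $\delta=o(1/n)$. In the same regime, with $\delta$ not exponentially small, we determine the worst-case leakage of zero-field Ising models of bounded degree. It is $\Theta(n\epsilon^2)$ inside the tree uniqueness region, $n\epsilon$ up to a factor $O(\log(1/\epsilon))$ beyond the ferromagnetic threshold, and $\Theta(n)$ beyond the antiferromagnetic threshold.

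## 1 Introduction

A validation set that has guided many decisions is no longer independent of the model it evaluates. Max-information measures this dependence. If it is at most $K$, then any misleading event is at most $e^K$ times more likely than on fresh data, apart from a small failure probability (Dwork et al., 2015). Pure $\epsilon$-DP bounds max-information by $n\epsilon$ under every data distribution. Noisy gradient methods typically satisfy only approximate, or $(\epsilon,\delta)$, DP. For these, Rogers et al. (2016) obtain a bound of order $n\epsilon^2$ when the records are independent and $\delta$ is small.

Cherian et al. (2020) build a hyperparameter optimization objective on this theorem, using private Langevin dynamics on the validation set as a PAC-Bayes prior. They observe that conditioning on earlier computations destroys independence, and they conjecture in their Appendix A.2 that a weaker assumption suffices. The same issue arises when the records are dependent from the outset, as with spatial or network data. Some assumption is necessary, since approximate DP can reveal a linear number of bits about a random codeword (De, 2012).

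Two questions follow. Which property of the data distribution is actually needed? And where does that property break down in standard models of dependence?

We answer both for finite alphabets, up to the losses stated in the abstract. In Section 2, we characterize leakage under an arbitrary distribution by the list-decodable codes it contains. We then bound leakage for two broad classes of dependent distributions and derive a PAC-Bayes bound for dependent validation data. Section 3 gives the algorithm that extracts information from a code. In Section 4, we show that the worst-case leakage of Ising models changes order exactly at the tree uniqueness thresholds. On the antiferromagnetic side, crossing the threshold changes it from order $n\epsilon^2$ to order $n$.

## 2 Leakage on Dependent Data

### 2.1 Preliminaries

Records take values in a finite set $\mathcal X$ of size $q\ge2$. The data set $X=(X_1,\dots,X_n)$ has an arbitrary distribution $\nu$ on $\mathcal X^n$. We write $d$ for Hamming distance and use natural logarithms.

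An algorithm $M$ assigns to each $x\in\mathcal X^n$ a distribution $M_x$ on a measurable output space. It is $(\epsilon,\delta)$-DP if
$$M_x(T)\le e^\epsilon M_{x'}(T)+\delta$$
for all events $T$ whenever $d(x,x')=1$.

Let $Y\sim M_X$, and let $X'\sim\nu$ be independent of $Y$. The $\beta$-approximate max-information $I^\beta_\infty(M,\nu)$, which we also call the leakage, is the infimum of those $K$ for which
$$\Pr[(X,Y)\in E]\le e^K\Pr[(X',Y)\in E]+\beta\quad\text{for all events }E.$$
Let $\rho$ be the law of $Y$. For $x$ in the support of $\nu$, put $f_y(x)=\frac{dM_x}{d\rho}(y)$. Then $\mathbb E_\nu f_y=1$ for $\rho$-almost every $y$, and
$$\Pr[f_Y(X)\ge e^K]\le\beta\quad\Longrightarrow\quad I_\infty^\beta(M,\nu)\le K.\tag{1}$$

For $g\ge0$, let $\operatorname{Ent}g=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$. Let $\operatorname{Ent}_i$ be the same functional under the conditional law of $X_i$ given the other records. We say that $\nu$ satisfies *approximate tensorization of entropy* with constant $C$ if
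$$\operatorname{Ent}_\nu g\le C\sum_{i=1}^n\mathbb E_\nu\operatorname{Ent}_ig\quad\text{for all }g\ge0.\tag{2}$$
Product distributions have $C=1$.

A distribution on $\{-1,1\}^n$ is *log-supermodular* if $\nu(x\vee x')\,\nu(x\wedge x')\ge\nu(x)\,\nu(x')$ for all $x,x'$.

### 2.2 Motivation

Suppose that $X$ is a uniformly random word from a code of large minimum distance. An algorithm can return the nearest codeword, with a probability that decays as its input moves away from that word. This algorithm is approximately private, yet it reveals $X$.

The example does not need its codewords to be single data sets, since clusters of small probability work equally well. Nor does it need unique decoding, since a private algorithm can choose from a list of nearby clusters. These two relaxations give our central definition.

**Definition 2.1.** A distribution $\nu$ *contains a $(K,\beta,r,\Lambda)$-code* if there are disjoint sets $A_1,\dots,A_m\subseteq\mathcal X^n$ such that

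1. $\nu(A_j)\le e^{-K}$ for every $j$;
2. $\sum_j\nu(A_j)\ge\beta$;
3. every Hamming ball of radius $r$ in $\mathcal X^n$ meets at most $\Lambda$ of the sets.

We will see that the privacy parameter $\epsilon$ corresponds to $(\log\Lambda)/r$, the rate at which the list grows with the radius.

### 2.3 Related Work

McGregor et al. (2010) and De (2012) study the mutual information of private algorithms, and De introduces the use of codes to separate approximate from pure DP in this respect. Rogers et al. (2016) prove the max-information theorem for independent records. They also show that a short non-private message followed by a private algorithm can reveal a whole data set. These works show that codes cause leakage. Theorem 2.1(a) below is a converse.

For independent records, Ghazi et al. (2023) obtain a related guarantee with additive error $O(n\delta)$ when $\epsilon\sqrt{n\log(1/\delta)}$ is small. Lampert et al. (2026) prove max-information bounds linear in $n$ and use them to learn PAC-Bayes priors by DP-SGD, following the approach of Dziugaite and Roy (2018). Bun et al. (2025) adapt the argument of Rogers et al. to sampling without replacement.

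For dependent records, Ghosh and Kleinberg (2017) bound what a private output reveals about one individual. Kontorovich et al. (2022) prove generalization guarantees for adaptively chosen queries under weak dependence. We are not aware of an earlier characterization of max-information for general distributions, or of an earlier sharp threshold for it.

### 2.4 Generalization Theory

Our first theorem makes no assumption on the dependence between records. Proofs for this section are in Appendices A and B.

**Theorem 2.1.** *Let $\nu$ be any distribution on $\mathcal X^n$. Let $\epsilon>0$, $\beta\in(0,1)$, and let $r\ge1$ be an integer.*

*(a) Suppose that an $(\epsilon,\delta)$-DP algorithm has $I^\beta_\infty(M,\nu)>K$, where*
$$\delta\le\frac{\beta}{4r(nqe^\epsilon)^r}.$$
*Then $\nu$ contains a $(K,\beta/4,r,\Lambda)$-code with $\Lambda=4e^{\epsilon r}+n\log q+\log(20/\beta)$.*

*(b) Suppose that $\nu$ contains a $(K,\beta,r,\Lambda)$-code. Then there is a $\big(2\epsilon,\,8(1+e^\epsilon)\Lambda e^{-\epsilon r}\big)$-DP algorithm with*
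$$I^{\beta/2}_\infty(M,\nu)\ge K-\log(24\Lambda/\beta^2).$$

To compare the directions, fix $\beta$ and take $\epsilon\le1$. Part (a) allows $r$ of order $\log(1/\delta)/\log(nq)$. If $\delta$ is small enough that $e^{\epsilon r}\ge n\log q$, the list size is $O(e^{\epsilon r})$. Part (b), applied with $2\epsilon$, then gives a $(4\epsilon,O(e^{-\epsilon r}))$-DP algorithm that leaks $K-\epsilon r-O(1)$ nats.

These losses disappear in a natural limit. Consider a sequence $\nu_n$ whose alphabets have size polynomial in $n$. Define two rates, each taken to be zero if no $\kappa>0$ qualifies.

- $\mathcal I(\epsilon)$ is the supremum of $\kappa>0$ with the following property: for some $\beta>0$, every $c\ge2$ and all large $n$, some $(\epsilon,e^{-\log^cn})$-DP algorithm has $I_\infty^\beta(M,\nu_n)\ge\kappa n$.
- $\mathcal C(\epsilon)$ is the supremum of $\kappa>0$ with the following property: for some $\beta>0$, every $c\ge2$ and all large $n$, $\nu_n$ contains a $(\kappa n,\beta,r,e^{\epsilon r})$-code with $r=\lceil\log^cn\rceil$.

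**Corollary 2.1.** *For every such sequence, $\mathcal I(\epsilon)\le\mathcal C(\epsilon')$ whenever $\epsilon'>\epsilon$, and $\mathcal C(\epsilon)\le\mathcal I(\epsilon')$ whenever $\epsilon'>2\epsilon$. In particular,*
$$\lim_{\epsilon\downarrow0}\mathcal I(\epsilon)=\lim_{\epsilon\downarrow0}\mathcal C(\epsilon).$$

Under pure DP, the leakage per record always tends to zero with $\epsilon$. Corollary 2.1 identifies the amount that persists under approximate DP.

We next give two checkable conditions that limit leakage. The first recovers the rate known for independent records, with no dependence on the alphabet size.

**Theorem 2.2.** *Suppose that $\nu$ satisfies Eq. 2 and that $M$ is $(\epsilon,\delta)$-DP with $\epsilon\le1/2$. Let $\beta\in(0,1)$ satisfy $\beta\ge22Cn\delta$, and put*
$$K=48Cn\epsilon^2+8\log(21/\beta).$$
*Then $\Pr[f_Y(X)\ge e^K]\le\beta$, and hence $I^\beta_\infty(M,\nu)\le K$.*

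This confirms that the product assumption can be weakened. Eq. 2 is known to hold, with $C$ independent of $n$, for many weakly dependent models (Caputo et al., 2015; Chen et al., 2021).

The second condition permits dependence of any strength. It covers ferromagnetic Ising models on every graph, at every positive temperature and with arbitrary external fields.

**Theorem 2.3.** *Let $\nu$ be a strictly positive log-supermodular distribution on $\{-1,1\}^n$. Let $M$ be $(\epsilon,\delta)$-DP with $\tau=\epsilon+\delta\in(0,1)$. Then the mutual information and the max-information satisfy*
$$I(X;Y)\le1+7n\tau\log(e/\tau),\qquad I_\infty^\beta(M,\nu)\le\frac{2+7n\tau\log(e/\tau)}{\beta}.$$

Finally, we return to data-dependent priors. For a loss $\ell$ with values in $[0,1]$, let $\hat R(\theta;x)=\frac1n\sum_i\ell(\theta,x_i)$ and $R(\theta)=\mathbb E_\nu\hat R(\theta;X)$.

**Corollary 2.2.** *In the setting of Theorem 2.2, suppose that $M$ outputs a parameter $\theta$, and let $\zeta\in(2\beta,1)$. With probability at least $1-\zeta$ over $X$, every distribution $Q$ satisfies*
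$$\mathbb E_Q[R-\hat R]\le\sqrt{\frac Cn\Big(D_{KL}(Q\|M_X)+K+\log\frac5\zeta\Big)}+\frac{D_{KL}(Q\|M_X)+\log2}{\log(\zeta/(2\beta))}.$$

The algorithm $M$ must be fixed in advance, but $Q$ may result from arbitrary hyperparameter tuning. The bound is informative when the divergence is small compared with $\log(1/\beta)$.

## 3 Algorithm

The algorithm behind Theorem 2.1(b) is a soft list decoder. It is a truncated exponential mechanism (McSherry and Talwar, 2007) with an option to abstain, in the spirit of the choosing mechanism of Beimel et al. (2013).

> **Algorithm 3.1: Private list decoding**
>
> **Parameters:** $\epsilon$, $\nu$, and a $(K,\beta,r,\Lambda)$-code $A_1,\dots,A_m$
>
> **Input:** $x\in\mathcal X^n$
>
> 1. Let $N_j=\{z:d(z,A_j)\le r\}$. Discard each $j$ with $\nu(N_j)>(4\Lambda/\beta)\,\nu(A_j)$.
> 2. Give each remaining $j$ the weight $e^{-\epsilon d(x,A_j)}\mathbf 1\{x\in N_j\}$.
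> 3. Give the symbol $\bot$ the weight $1/8$.
> 4. Output an index or $\bot$ with probability proportional to its weight.

Step 1 does not use the input. It removes clusters that lie near too much of the distribution, since naming one of them would reveal little. The algorithm serves as a witness for leakage, and we make no claim about its running time.

## 4 Results and Discussion

### 4.1 Ising Models

The zero-field Ising model on a graph with edge set $E$ is
$$\nu(x)\propto\exp\Big(J\sum_{uv\in E}x_ux_v\Big),\qquad x\in\{-1,1\}^n.$$
For maximum degree $\Delta\ge3$, the tree uniqueness threshold $J_c$ is defined by $(\Delta-1)\tanh J_c=1$. Let $L_n(\epsilon,\delta)$ be the supremum of $I_\infty^\beta(M,\nu)$ over all $n$-vertex graphs of maximum degree at most $\Delta$ and all $(\epsilon,\delta)$-DP algorithms.

**Theorem 4.1.** *Fix $\Delta\ge3$, $J\neq\pm J_c$ and $\beta\in(0,1/4]$. Let $n\delta_n\to0$ and $\log(1/\delta_n)=o(n)$. There are positive constants $c_1,c_2,\epsilon_0$, depending only on $\Delta,J,\beta$, such that the following holds for each fixed $\epsilon\in(0,\epsilon_0]$ and all large $n$.*

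*(a) If $|J|<J_c$, then $c_1n\epsilon^2\le L_n(\epsilon,\delta_n)\le c_2n\epsilon^2$.*

*(b) If $J>J_c$, then $c_1n\epsilon\le L_n(\epsilon,\delta_n)\le c_2n\epsilon\log(1/\epsilon)$.*

*(c) If $J<-J_c$, then $c_1n\le L_n(\epsilon,\delta_n)\le c_2n$.*

*In case (c), for each large $n$, a single graph gives $L_n(\epsilon,\delta)\ge c_1n$ for all $\epsilon,\delta\in(0,1]$ with $\epsilon n\ge c_2\log(22/\delta)$.*

The proof is in Appendix C. In case (c), every data set has positive probability, and each record interacts with at most $\Delta$ others. The interaction can be arbitrarily close to a strength at which the rate $n\epsilon^2$ holds. Even so, an algorithm with $\epsilon=O(\log n/n)$ and $\delta=n^{-10}$ leaks $\Omega(n)$ nats. A purely private algorithm with the same $\epsilon$ leaks only $O(\log n)$.

### 4.2 Related Observations

Cherian et al. (2020) raised their conjecture in order to run a private prior for several epochs. On independent records, that extension needs no new theorem, because the result of Rogers et al. applies to the composed algorithm as a whole. Dependence does matter when the prior's own hyperparameters are selected using the validation set. The relevant distribution is then the law of the validation set given the selection. Theorem 2.1 applies to this law, so for small enough $\delta$ any large further leakage must come from a code that it contains.

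The threshold in Theorem 4.1(c) is also the point at which approximating the partition function becomes NP-hard (Sly and Sun, 2014). We use the gadget from that hardness proof to store an expander code in the phases of the model.

## 5 Conclusion

On finite alphabets, and up to the parameter losses in Theorem 2.1, approximate DP leaks information precisely when the data distribution contains a list-decodable code. Approximate tensorization of entropy preserves the rate for independent records, and log-supermodularity nearly preserves the universal rate for pure DP. For Ising models, the worst case changes order at the uniqueness thresholds. We have not determined the rates at $J=\pm J_c$. We also do not know whether the logarithm and the factor $1/\beta$ in Theorem 2.3 are necessary, or how far the loss in $\log(1/\delta)$ in Theorem 2.1 can be reduced.

## References

- Anshu, A., Breuckmann, N., and Nirkhe, C. NLTS Hamiltonians from good quantum codes. *STOC*, 2023.
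- Beimel, A., Nissim, K., and Stemmer, U. Private learning and sanitization: Pure vs. approximate differential privacy. *APPROX-RANDOM*, 2013.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
- Bun, M., Carmosino, M., Jain, P., Kaptchuk, G., and Sivakumar, S. Enforcing demographic coherence: A harms aware framework for reasoning about private data release. arXiv:2502.02709, 2025.
- Caputo, P., Menz, G., and Tetali, P. Approximate tensorization of entropy at high temperature. *Ann. Fac. Sci. Toulouse*, 2015.
- Chen, Z., Liu, K., and Vigoda, E. Optimal mixing of Glauber dynamics: Entropy factorization via high-dimensional expansion. *STOC*, 2021.
- Cherian, J. J., et al. Efficient hyperparameter optimization by way of PAC-Bayes bound minimization. arXiv:2008.06431, 2020.
- De, A. Lower bounds in differential privacy. *TCC*, 2012.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
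- Dziugaite, G. K. and Roy, D. M. Data-dependent PAC-Bayes priors via differential privacy. *NeurIPS*, 2018.
- El Alaoui, A. and Montanari, A. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., Meka, R., and Zhang, C. User-level differential privacy with few examples per user. arXiv:2309.12500, 2023.
- Ghosh, A. and Kleinberg, R. Inferential privacy guarantees for differentially private mechanisms. *ITCS*, 2017.
- Kontorovich, A., Sadigurschi, M., and Stemmer, U. Adaptive data analysis with correlated observations. *ICML*, 2022.
- Lampert, C. H., Cairney-Leeming, M., and Zakerinia, H. From privacy to generalization: Linear max-information bounds for differentially private learning algorithms. arXiv:2605.26222, 2026.
- Li, C. T. and El Gamal, A. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
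- McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., and Vadhan, S. The limits of two-party differential privacy. *FOCS*, 2010.
- McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.
- Montanari, A., Mossel, E., and Sly, A. The weak limit of Ising models on locally tree-like graphs. *Probab. Theory Relat. Fields*, 2012.
- Richardson, T. and Urbanke, R. *Modern Coding Theory*. Cambridge University Press, 2008.
- Rogers, R., Roth, A., Smith, A., and Thakkar, O. Max-information, differential privacy, and post-selection hypothesis testing. *FOCS*, 2016.
- Sipser, M. and Spielman, D. A. Expander codes. *IEEE Trans. Inf. Theory*, 1996.
- Sly, A. and Sun, N. Counting in two-spin models on $d$-regular graphs. *Ann. Probab.*, 2014.

## A Generalization Theory

We first extract a code from a leaking algorithm (Appendix A.1). We then prove the two upper bounds (Appendices A.2 and A.3) and the corollaries (Appendix A.4).

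### A.1 From Leakage to a Code

The construction uses a shared Poisson process, as in correlated sampling (see Li and El Gamal, 2018).

**Proof of Theorem 2.1(a).** Let $p(x,\cdot)$ be the density of $M_x$ with respect to the finite measure $\mu=\sum_zM_z$, and put $\bar p(y)=\mathbb E_\nu p(X,y)$. Since $I^\beta_\infty(M,\nu)>K$,
$$\mathbb E_\nu\int\big(p(X,y)-e^K\bar p(y)\big)_+\,d\mu(y)>\beta.\tag{3}$$

Call $y$ *regular for $x$* if $p(x,y)\le2e^{\epsilon r}p(z,y)$ for every $z$ with $d(x,z)\le r$. Fix one such $z$, and let $T$ be the set of outputs violating this inequality. Applying the definition of DP along a path from $x$ to $z$ gives
$$M_x(T)\le e^{\epsilon r}M_z(T)+re^{\epsilon r}\delta\le\tfrac12M_x(T)+re^{\epsilon r}\delta.$$
There are at most $(nq)^r$ choices of $z$. The outputs that are not regular for $x$ therefore have $M_x$-probability at most $2r(nqe^\epsilon)^r\delta\le\beta/2$. By Eq. 3, the function
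$$a(x)=\int_{y\text{ regular for }x}\big(p(x,y)-e^K\bar p(y)\big)_+\,d\mu(y)$$
takes values in $[0,1]$ and has mean greater than $\beta/2$.

Draw a Poisson process of points $(y,u)$ with intensity $d\mu(y)\,du$ on the region $e^K\bar p(y)<u<\max_xp(x,y)$, which has finite measure. Associate with each point the set
$$A_{y,u}=\{x:\ p(x,y)>u\text{ and }y\text{ is regular for }x\}.$$
We check the three conditions of Definition 2.1.

First, Markov's inequality gives $\nu(A_{y,u})\le\bar p(y)/u\le e^{-K}$.

Second, the number of sets containing $x$ is Poisson with mean $a(x)$. Thus $x$ is covered with probability $1-e^{-a(x)}\ge(1-1/e)\,a(x)$, and the expected $\nu$-mass of the union exceeds $0.31\beta$.

Third, if the ball of radius $r$ around $z$ meets $A_{y,u}$, then regularity gives $u<2e^{\epsilon r}p(z,y)$. The number of points with this property is Poisson with mean at most $2e^{\epsilon r}$. By Chernoff's bound and a union bound over $z$, the probability that some ball meets more than $\Lambda$ sets is at most
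$$q^n\exp\big(2(e-1)e^{\epsilon r}-\Lambda\big)\le\beta/20.$$

Consequently, some realization satisfies the list bound and covers mass at least $0.31\beta-0.05\beta>\beta/4$. Assigning each covered point to just one of its sets makes the sets disjoint and preserves all three conditions. ∎

### A.2 Approximate Tensorization

Applying Eq. 2 directly to $f_y$ would bound only mutual information, and the contribution of $\delta$ would grow with the alphabet. We instead apply it to a transform of $f_y$ whose entropy measures a tail probability. For $K\ge24$, define
$$G(a)=\begin{cases}a^2e^{-K}/K,&0\le a\le e^K,\\ a/\log a,&a\ge e^K.\end{cases}$$
This function is continuous and increasing, and $G(a)/a^2$ is nonincreasing. Checking each branch gives
$$G(a)\le a/K,\qquad G'(a)\le2/K,\qquad G'(a)\log(1+G(a))\le2.\tag{4}$$
Let $B(g,c)=g\log(g/c)-g+c$. We use the elementary facts $\operatorname{Ent}g=\inf_{c>0}\mathbb EB(g,c)$ and $B(g,c)\le(g-c)^2/c$.

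**Lemma A.1.** *For $\epsilon\le1/2$ and $a,b\ge0$,*
$$B\big(1+G(a),1+G(b)\big)\le12\epsilon^2G(b)+2(a-e^\epsilon b)_++2(b-e^\epsilon a)_+.$$

*Proof.* Put $\phi(u)=B(1+G(u),1+G(b))$, and let $\tilde a$ be the point of $[e^{-\epsilon}b,e^\epsilon b]$ nearest to $a$. Since $|G(\tilde a)-G(b)|\le(e^{2\epsilon}-1)G(b)$,
$$\phi(\tilde a)\le(e^{2\epsilon}-1)^2G(b)\le12\epsilon^2G(b).$$
It remains to show that $\phi(a)-\phi(\tilde a)\le2|a-\tilde a|$. We have
$$\phi'(u)=G'(u)\log\frac{1+G(u)}{1+G(b)}.$$
By Eq. 4, $\phi'\le2$, which settles the case $a\ge\tilde a$. If $a<\tilde a=e^{-\epsilon}b$, we use $(1+G(b))/(1+G(u))\le(b/u)^2$ for $0<u\le b$. This gives
$$\phi(a)-\phi(\tilde a)\le\frac4K\int_a^{\tilde a}\Big(\epsilon+\log\frac{\tilde a}u\Big)du\le\frac{4(1+\epsilon)}K(\tilde a-a)\le2(\tilde a-a).\qquad∎$$

**Proof of Theorem 2.2.** The chosen $K$ is at least $24$. Let $F=f_Y(X')$, where $X'$ is independent of $Y$. Then $\mathbb EF=1$ and $\Pr[f_Y(X)\ge e^K]=\mathbb E[F\mathbf 1\{F\ge e^K\}]$. Define
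$$m=\mathbb E\,G(F),\qquad U=\mathbb E\big[G(F)\log(1+G(F))\big].$$

We apply Eq. 2 to $g_y=1+G(f_y)$ and average over $y\sim\rho$. Since $\mathbb E_\nu G(f_y)\le1/K$, and $(1+t)\log(1+t)\le2t$ on $[0,1]$, the averaged left-hand side is at least $U-2m$.

For the right-hand side, let $X^{(i)}$ be obtained from $X$ by resampling record $i$ from its conditional law. Then $X^{(i)}\sim\nu$, and
$$\mathbb E_\nu\operatorname{Ent}_ig_y\le\mathbb E\,B\big(g_y(X),g_y(X^{(i)})\big).$$
For neighbors $x,x'$ in the support of $\nu$, privacy gives $\int(f_y(x)-e^\epsilon f_y(x'))_+\,d\rho(y)\le\delta$. Lemma A.1 therefore yields
$$U-2m\le Cn(12\epsilon^2m+4\delta)\le Km/4+4Cn\delta.\tag{5}$$

If $F\ge e^{7K/8}$, then $\log G(F)\ge3K/4-\log K\ge K/2+2$. Otherwise, $G(F)\le Fe^{-K/8}/K$. Hence
$$U\ge(K/2+2)\big(m-e^{-K/8}/K\big)\ge(K/2+2)m-e^{-K/8}.$$
Combining this with Eq. 5 gives $Km/4\le e^{-K/8}+4Cn\delta$. We substitute this back into Eq. 5 and use $2m\le Km/12$ to obtain
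$$U\le\tfrac43e^{-K/8}+\tfrac{28}3Cn\delta.$$

Finally, $G(a)\log G(a)=a(1-\log\log a/\log a)\ge0.86a$ for $a\ge e^K$. It follows that
$$\Pr[f_Y(X)\ge e^K]\le U/0.86\le2e^{-K/8}+11Cn\delta\le\beta.\qquad∎$$

### A.3 Log-Supermodular Distributions

We reveal $X$ gradually through noisy observations. Such observations reduce posterior covariance, an idea familiar from stochastic localization (El Alaoui and Montanari, 2022). Log-supermodularity turns covariance into Hamming distance, to which privacy applies.

**Proof of Theorem 2.3.** Let $O_k=(i_k,\xi_kX_{i_k})$ for $k\ge1$. The indices $i_k$ are uniform, the signs $\xi_k$ have mean $1/2$, and all are mutually independent and independent of $(X,Y)$. Put $S=\sum_iX_i$. Given $X$, the estimator $\frac{2n}k\sum_{j\le k}\xi_jX_{i_j}$ has mean $S$ and variance at most $4n^2/k$. Therefore
$$\mathbb E\operatorname{Var}(S\mid O_{\le k})\le4n^2/k.\tag{6}$$

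Condition on $O_{\le k}$. The posterior $\pi$ of $X$ is positive and log-supermodular, because the likelihood factors over coordinates. Fix $i$, let $p=\pi(X_i=1)$, and let $\pi^\pm$ be $\pi$ conditioned on $X_i=\pm1$.

By the FKG inequality, $\pi^+$ stochastically dominates $\pi^-$. By Strassen's theorem they admit a coordinatewise ordered coupling, whose expected Hamming distance is
$$D_i=\frac{\mathbb E_{\pi^+}S-\mathbb E_{\pi^-}S}2=\frac{\operatorname{Cov}_\pi(X_i,S)}{4p(1-p)}.$$
Neighboring inputs give output laws within total variation $1-e^{-\epsilon}+\delta\le\tau$. Hence the laws $P^\pm$ of $Y$ under $\pi^\pm$ are within total variation $\tau D_i$. Writing $V_i=\mathbb E_\pi[X_i\mid Y]-\mathbb E_\pi X_i$, Bayes' rule gives
$$\mathbb E_\pi|V_i|=4p(1-p)\operatorname{TV}(P^+,P^-)\le\tau\operatorname{Cov}_\pi(X_i,S).$$

The KL divergence between random signs with means $a$ and $b$ is at most $(a-b)^2/(1-b^2)$. A fresh noisy copy of $X_i$ has mean of absolute value at most $1/2$, and conditioning on $Y$ shifts this mean by $V_i/2$. Its mutual information with $Y$ is thus at most $\mathbb E_\pi V_i^2/3\le\frac23\mathbb E_\pi|V_i|$. We average over $i$, use $\sum_i\operatorname{Cov}_\pi(X_i,S)=\operatorname{Var}_\pi S$, and apply Eq. 6:
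$$I(O_{k+1};Y\mid O_{\le k})\le\min\{1,\,3\tau n/k\}.\tag{7}$$
The bound by $1$ also holds for $k=0$, since the index is independent of $Y$ and the observed sign is binary.

Next we bound the entropy left after $T$ observations. The binary entropy of a bit with bias $p$ is at most $2\sqrt{p(1-p)}$. Each noisy observation of that bit multiplies the expectation of this quantity by $\sqrt3/2\le7/8$. If $N_i$ counts the observations of coordinate $i$, then
$$H(X\mid O_{\le T})\le\sum_i\mathbb E\,(7/8)^{N_i}\le ne^{-T/(8n)}.$$

Take $T=\lceil8n\log(1/\tau)\rceil$, so that this entropy is at most $n\tau$. Eq. 7 and the chain rule give
$$\begin{aligned}I(X;Y)&\le H(X\mid O_{\le T})+I(O_{\le T};Y)\\&\le n\tau+1+\int_0^{T-1}\min\{1,3\tau n/u\}\,du\\&\le n\tau+1+3n\tau\big(2+2\log(1/\tau)\big).\end{aligned}$$
This implies the first claim. The negative part of $\log f_Y(X)$ has expectation at most $1/e$. Markov's inequality and Eq. 1 then give $I^\beta_\infty(M,\nu)\le(I(X;Y)+1)/\beta$. ∎

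### A.4 Proof of Remaining Results in Section 2.4

**Proof of Corollary 2.1.** Let $0<\kappa<\mathcal I(\epsilon)$ and $c\ge2$. Apply Theorem 2.1(a) with $r=\lceil\log^cn\rceil$ and $\delta=e^{-\log^{c+2}n}$. Since $q$ is polynomial in $n$, the condition on $\delta$ holds for large $n$. The list size is eventually at most $e^{\epsilon'r}$ for any $\epsilon'>\epsilon$. Hence $\kappa\le\mathcal C(\epsilon')$.

Now let $0<\kappa<\mathcal C(\epsilon)$ and $\epsilon'>2\epsilon$. Apply Theorem 2.1(b), with parameter $\epsilon'/2$, to a code of radius $r=\lceil\log^{c+1}n\rceil$. The algorithm is $(\epsilon',\delta)$-DP with $\delta=O(e^{-(\epsilon'/2-\epsilon)r})$, which is eventually below $e^{-\log^cn}$. Its leakage is at least $\kappa n-o(n)$. Hence $\kappa\le\mathcal I(\epsilon')$.

Both rates are monotone in $\epsilon$, so their limits exist and agree. ∎

**Proof of Corollary 2.2.** Fix $\theta$ and put $Z=R(\theta)-\hat R(\theta;X)$. Changing one record changes $Z$ by at most $1/n$. The entropy form of Hoeffding's lemma and Eq. 2 give $\operatorname{Ent}e^{sZ}\le\frac{Cs^2}{8n}\mathbb Ee^{sZ}$. Herbst's argument then gives $\Pr[Z>u]\le e^{-2nu^2/C}$ (Boucheron et al., 2013, Section 6.1). Integrating this tail yields $\mathbb Ee^{nZ_+^2/C}\le2$.

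Let $T_x=\{\theta:f_\theta(x)\ge e^K\}$. Theorem 2.2 and a change of measure give
$$\mathbb E\,M_X(T_X)\le\beta,\qquad\mathbb E\int_{T_X^c}e^{nZ_+^2/C}\,dM_X\le2e^K.$$
By Markov's inequality, with probability at least $1-\zeta$ the two quantities inside the expectations are at most $2\beta/\zeta$ and $4e^K/\zeta$.

On this event, apply $\mathbb E_Qh\le D_{KL}(Q\|M_X)+\log\mathbb E_{M_X}e^h$ to $h=(n/C)Z_+^2\mathbf 1_{T_X^c}$ and to $h=\log(\zeta/(2\beta))\mathbf 1_{T_X}$. Their exponential moments are at most $5e^K/\zeta$ and $2$, respectively. The claim follows from
$$\mathbb E_QZ\le\big(\mathbb E_Q[Z_+^2\mathbf 1_{T_X^c}]\big)^{1/2}+Q(T_X).\qquad∎$$

## B Algorithm

**Proof of Theorem 2.1(b).** We first prove that Algorithm 3.1 is private. Let $W_T(x)$ be the total weight of a set $T$ of outputs, and let $W(x)\ge1/8$ be the weight of all outputs. Put $\eta=\Lambda e^{-\epsilon r}$.

Consider neighbors $x,x'$. A weight that is positive at both changes by a factor of at most $e^\epsilon$. A weight that is positive only at $x$ equals $e^{-\epsilon r}$, and there are at most $\Lambda$ of these. Thus
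$$W_T(x)\le e^\epsilon W_T(x')+\eta,\qquad W(x')\le e^\epsilon W(x)+\eta.$$
It follows that
$$M_x(T)\le\frac{e^\epsilon M_{x'}(T)W(x')+\eta}{W(x)}\le e^{2\epsilon}M_{x'}(T)+8(1+e^\epsilon)\eta.$$

We next bound the leakage. Each point lies in at most $\Lambda$ of the sets $N_j$, so $\sum_j\nu(N_j)\le\Lambda$. Step 1 therefore discards clusters of total mass at most $\beta/4$. On a retained cluster, some index has weight $1$, and the algorithm abstains with probability at most $1/9$.

Hence the event $\{Y\ne\bot,\ X\in N_Y\}$ has probability at least $\frac{3\beta}4\cdot\frac89=\frac{2\beta}3$. With $X'$ in place of $X$, its probability is at most the largest retained $\nu(N_j)$, which is at most $4\Lambda e^{-K}/\beta$. Therefore
$$I_\infty^{\beta/2}(M,\nu)\ge\log\frac{2\beta/3-\beta/2}{4\Lambda e^{-K}/\beta}=K-\log\frac{24\Lambda}{\beta^2}.\qquad∎$$

## C Ising Models

### C.1 Results from the Literature

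We use four known results. In the first three, $\Delta\ge3$ and $J$ are fixed.

**Lemma C.1** (Chen et al., 2021). *If $|J|<J_c$, every Ising model of maximum degree at most $\Delta$ satisfies Eq. 2 with a constant $C(\Delta,J)$.*

**Lemma C.2** (Montanari et al., 2012). *If $J>J_c$, there is $c>0$ such that, for every large even $m$, some $\Delta$-regular graph on $m$ vertices has $\mathbb E|\sum_iX_i|\ge cm$.*

This is a consequence of their theorem that, on locally tree-like regular expanders, the model conditioned on positive magnetization converges locally to the plus measure of the tree.

**Lemma C.3** (Sly and Sun, 2014, Section 4). *If $J<-J_c$, there is $a\in(0,1)$ with the following property. For every $k\ge1$ and $\eta>0$, there are a finite graph $\Gamma$ of maximum degree at most $\Delta$, a set $W$ of $k$ vertices of degree at most $\Delta-1$, and a function $\sigma$ from spin configurations on $\Gamma$ to $\{-1,1\}$, such that the Ising model on $\Gamma$ satisfies*
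$$e^{-\eta}\le\frac{\Pr[\sigma(X)=s,\ X_W=w]}{\frac12\prod_{v\in W}\frac{1+asw_v}2}\le e^\eta$$
*for all $s\in\{-1,1\}$ and $w\in\{-1,1\}^W$.*

We call $\sigma$ the *phase* and the vertices of $W$ the *terminals*. We use only the terminals on one side of their bipartite gadget.

**Lemma C.4** (Sipser and Spielman, 1996; Richardson and Urbanke, 2008, Chapter 8). *There is $\alpha>0$ such that the following holds for every large $m$ divisible by $32$. There are $m/32$ subsets of $[m]$, called checks, each of size $256$, such that every element lies in $8$ checks and every $U\subseteq[m]$ with $|U|\le\alpha m$ meets at least $6|U|$ checks.*

By counting incidences, at least $2\cdot6|U|-8|U|=4|U|$ checks meet such a set $U$ in exactly one element.

### C.2 Storing a Code in the Phases

**Lemma C.5.** *If $J<-J_c$, there is $c>0$ such that, for every large $n$, some Ising model on $n$ vertices of maximum degree at most $\Delta$ contains a $(cn,1/2,\lceil cn\rceil,1)$-code.*

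*Proof.* We express parity checks as a quadratic energy, realize that energy with gadgets, and show that its low-energy states form separated clusters.

*The energy.* Take the checks of Lemma C.4 and signs $s_1,\dots,s_m$. Call a check *violated* if it contains an odd number of negative signs. Give each check $A$ eight auxiliary signs $t_{A,1},\dots,t_{A,8}$, and put $(h_1,\dots,h_8)=(2,2,4,8,16,32,64,128)$. Define
$$\mathcal E(s,t)=\sum_A\Big(\sum_{i\in A}s_i+\sum_{j=1}^8h_jt_{A,j}\Big)^2.$$
The signed sums of the $h_j$ are exactly the multiples of $4$ in $[-256,256]$. A satisfied check can therefore contribute zero, while a violated check always contributes at least $4$. By linear algebra over $\mathbb F_2$, at least $2^{31m/32}$ vectors $s$ satisfy every check.

There are $N=5m/4$ signs in total, which we denote collectively by $\sigma_1,\dots,\sigma_N$. Expanding the squares gives
$$\mathcal E=\text{constant}+\sum_{g<g'}c_{gg'}\sigma_g\sigma_{g'}.$$
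The coefficients $c_{gg'}$ are nonnegative integers. The sum of those involving any one $g$ is at most an absolute constant $D$.

*The graph.* Let $a$ be as in Lemma C.3, and put $b=\operatorname{artanh}(a^2\tanh|J|)>0$. Choose $0<\gamma\le\min\{\alpha,1\}/4$ so that the base-two binary entropy of $2\gamma$ is at most $1/8$. Choose an integer $\ell$ with $4\ell b\gamma\ge2$. Take the gadget $\Gamma$ with $k=\ell D$ and $\eta=1/100$. None of these choices depends on $m$.

Take $N$ disjoint copies of $\Gamma$. Join copies $g$ and $g'$ by $\ell c_{gg'}$ edges between terminals, using each terminal at most once. The resulting graph has maximum degree at most $\Delta$.

To compute the law of the phases, replace each gadget's law of phase and terminals by the product expression in Lemma C.3. This changes each unnormalized weight by a factor between $e^{-\eta N}$ and $e^{\eta N}$. Under the product expression, an added edge between copies $g$ and $g'$ contributes the factor
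$$\cosh J\,\big(1+a^2\sigma_g\sigma_{g'}\tanh J\big)\ \propto\ e^{-b\sigma_g\sigma_{g'}}.$$
The weight of a phase vector is therefore proportional to $e^{-\ell b\mathcal E(s,t)}$, up to the factor $e^{\pm\eta N}$. Bounding the normalizing constant from below by the zero-energy states gives
$$\Pr[\text{phases}=(s,t)]\le e^{m/40}\,2^{-31m/32}\,e^{-\ell b\mathcal E(s,t)}.\tag{8}$$

*The clusters.* Call $s$ *good* if it violates at most $\gamma m$ checks. By Eq. 8,
$$\Pr[s\text{ is not good}]\le2^{5m/4}\,e^{m/40}\,2^{-31m/32}\,e^{-2m}\le e^{-m}.$$

We now use the standard clustering argument for near-codewords (see Anshu et al., 2023). Suppose that good vectors $s,s'$ differ on a set $U$ with $|U|\le\alpha m$. Each check that meets $U$ exactly once is violated by one of them. There are at most $2\gamma m$ such checks, so $|U|\le2\gamma m$. Since $4\gamma\le\alpha$, being within distance $2\gamma m$ is an equivalence relation on good vectors. Distinct classes are more than $\alpha m$ apart.

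A class has at most $2^{m/8}$ elements, and each has $2^{m/4}$ choices of $t$. By Eq. 8, its probability is at most
$$2^{m/8}\,2^{m/4}\,e^{m/40}\,2^{-31m/32}\le2^{-m/2}.$$

Let $A_j$ consist of the spin configurations whose phase vector $s$ lies in class $j$. Changing one spin changes at most one phase. A ball of radius $\lfloor\alpha m/2\rfloor$ therefore meets at most one $A_j$.

Given $n$, take the largest multiple $m$ of $32$ with $5m|\Gamma|/4\le n$, and add isolated vertices to reach $n$. Since $m=\Omega(n)$, the lemma follows. ∎

### C.3 Proof of Theorem 4.1

*Upper bounds.* Part (a) follows from Lemma C.1 and Theorem 2.2, because $n\delta_n\to0$. Part (b) follows from Theorem 2.3, because Ising models with $J\ge0$ are positive and log-supermodular. For part (c), note that $f_y(x)\le1/\nu(x)$ and $\Pr[\nu(X)\le\beta2^{-n}]\le\beta$. Eq. 1 gives $L_n\le n\log2+\log(1/\beta)$.

*Lower bounds in (a) and (b).* Take $\lfloor n/m\rfloor$ disjoint copies of a graph on $m\le1/\epsilon$ vertices, and leave the other vertices isolated. For each copy, with spin sum $S$, independently output a sign of mean $\epsilon S/4$. Flipping one spin changes an output probability by a factor of at most $1+2\epsilon/3$, so this algorithm is $(\epsilon,0)$-DP.

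By symmetry, each output sign is uniform. By Pinsker's inequality, its mutual information $I_0$ with its copy is at least $\epsilon^2\mathbb ES^2/32$. The variable $\log f_Y(X)$ is a sum of $\lfloor n/m\rfloor$ independent, identically distributed bounded terms of mean $I_0$. It therefore exceeds $K=nI_0/(2m)$ with probability tending to one. The same event has probability at most $e^{-K}$ for $(X',Y)$. Hence
$$I_\infty^\beta(M,\nu)\ge\frac{n\epsilon^2\,\mathbb ES^2}{64m}-O(1).$$
Taking $m=1$ proves (a). For (b), take the largest even $m\le1/\epsilon$ and the graph of Lemma C.2, which has $\mathbb ES^2\ge c^2m^2$.

*Lower bound in (c).* Apply Theorem 2.1(b), with parameter $\epsilon/2$, to the code of Lemma C.5. For $\epsilon\le1$, the algorithm is $(\epsilon,22e^{-c\epsilon n/2})$-DP, and
$$I_\infty^\beta(M,\nu)\ge I_\infty^{1/4}(M,\nu)\ge cn-\log96.$$
It is $(\epsilon,\delta)$-DP whenever $\epsilon n\ge(2/c)\log(22/\delta)$. For fixed $\epsilon$ and $\delta=\delta_n$, this condition holds for all large $n$. The graph depends on neither $\epsilon$ nor $\delta$. ∎
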